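# THE REACH OF FERGUSON'S CONSTRUCTION: WHICH PRIORS IT YIELDS AND WHICH DENSITIES THEY CAN LEARN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet and the normalized inverse Gaussian processes assign to each finite partition a law on the simplex, whose parameters are the masses that a measure gives to the cells. We characterize all priors with diffuse mean that arise in this way when the parameter is any finite list of signed measures on powers of the sample space and the assignment is arbitrary. For such a prior, the number of parameters needed for $m$ cells grows like $m^d$ for an integer $d$. We then study learning from continuous data under cumulative Kullback–Leibler loss. If $d=1$, only a finite-dimensional family of distributions can be learned. With $d=2$ we construct a prior that learns, at a polynomial rate, any prescribed Sobolev ball of densities on $[0,1]$ with smoothness above $1/2$ and a common positive lower bound. However, no prior with diffuse mean whose one-dimensional marginals have finitely many free moments can learn all smooth positive densities.

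**Keywords:** Bayesian nonparametrics; density estimation; finite-dimensional distributions; normalized inverse Gaussian process; predictive distribution; species sampling model.

## 1. INTRODUCTION.

Ferguson (1973) defined the Dirichlet process by prescribing the law of $(\tilde P(A_1),\dots,\tilde P(A_m))$ for every measurable partition. The prescription is consistent because the Dirichlet family is additive: merging two cells adds their parameters. Lijoi, Mena and Prünster (2005) showed that the same route can be followed with the normalized inverse Gaussian (N–IG) distribution. Other explicit laws on the simplex appear in Carlton (2002) and Favaro, Hadjicharalambous and Prünster (2011), and Orbanz (2011) gives a general existence theorem. Still, the examples are few, and Lijoi, Prünster and Zhang (2026, Section 2.3) list the identification of a broad class of additive distributions as an open problem.

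Two questions lie behind this search. Which priors can be reached by Ferguson's route? Can any of them do something, statistically, that the known ones cannot?

If the parameter is a single diffuse measure, both answers are known. By Kallenberg (1975) the prior is a species sampling model in the sense of Pitman (1996). The distinct observations are then independent draws from the prior guess, as Korwar and Hollander (1973) found for the Dirichlet process, so the shape of a continuous distribution is never learned. But additivity does not require a single measure. Covariances, for instance, are also added when cells are merged, and they correspond to a parameter measure on the square of the sample space. With parameters of this kind the prior need not have any symmetry, and arguments based on exchangeability of the cells no longer apply.

Here we allow finitely many parameter measures, on arbitrary powers of the sample space, and treat both questions for priors with diffuse mean. We obtain a representation that extends Kallenberg's, and a hierarchy indexed by an integer order. The statistical consequences go in both directions. One parameter for each pair of cells is enough to estimate densities over a prescribed Sobolev ball, with no kernel mixture. On the other hand, no finite number of parameters is enough for all smooth densities. The main tool, which replaces symmetry, is a theorem in commutative algebra due to Erman, Sam and Snowden (2019).

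Section 2 introduces the class of priors and Section 3 describes its structure. Section 4 deals with density estimation, and Section 5 contains some final comments. All proofs are in the Appendix.

## 2. PRIORS OF FERGUSON TYPE.

**2.1. Definition.** Let $\mathbb X$ be a Polish space and $\tilde P$ a random probability measure on it. *Throughout the paper the prior guess $P_0=E\tilde P$ is assumed to be diffuse.* For an ordered measurable partition, possibly with empty cells, let $Q_{A_1,\dots,A_m}$ be the law of $(\tilde P(A_1),\dots,\tilde P(A_m))$. We write $M(g)$ for $\int g\,dM$.

**Definition 1.** $\tilde P$ is of *Ferguson type* if there are finite signed measures $M_1,\dots,M_r$ on $\mathbb X^{d_1},\dots,\mathbb X^{d_r}$ such that, for every $m$, $Q_{A_1,\dots,A_m}$ depends on the partition only through the arrays

$$M_s(A_{i_1}\times\cdots\times A_{i_{d_s}}),\qquad s\le r,\quad i_1,\dots,i_{d_s}\le m. \tag{1}$$

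The smallest possible value of $\max_s d_s$ is the *order* of $\tilde P$.

No regularity is required of the dependence on (1). One may wonder whether other ways of introducing parameters have been left out. To count parameters intrinsically, let $D(m)$ be the supremum of the integers $r$ for which some $r$ mixed moments of $(\tilde P(A_1),\dots,\tilde P(A_{m-1}))$ cover a non-empty open subset of $\mathbb R^r$ as the partition varies. If the laws $Q_{A_1,\dots,A_m}$ belong to any family whose moments are locally Lipschitz functions of $r$ real parameters, then $D(m)\le r$, however those parameters are related to the partition.

**Proposition 1.** *Fix $m\ge2$. Then $D(m)<\infty$ if and only if there are finitely many finite signed measures such that $Q_{A_1,\dots,A_m}$ depends on the partition only through the arrays (1).*

Thus every such parametrization can be put in Ferguson's form. Definition 1 adds only that the same measures should serve for all $m$.

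**2.2. Relation to known classes of priors.** Species sampling models, which include the Dirichlet, N–IG and Pitman–Yor processes, have order one. Examples of higher order are obtained by mixing over the parameter, in the spirit of Antoniak (1974) and of the flexible Dirichlet distribution of Ongaro and Migliorati (2013). Let $\alpha$ be a finite diffuse measure and $M$ a probability measure on $\mathbb X^d$ with diffuse marginals. Draw $z$ from $M$, and then $\tilde P$ from the N–IG process with parameter $\alpha+\sum_j\delta_{z_j}$. If $e_i$ is the $i$-th unit vector,

$$Q_{A_1,\dots,A_m}=\sum_{i_1,\dots,i_d}M(A_{i_1}\times\cdots\times A_{i_d})\;\text{N–IG}\big((\alpha(A_1),\dots,\alpha(A_m))+e_{i_1}+\cdots+e_{i_d}\big). \tag{2}$$

This is an additive family in closed form, of order at most $d$. An example of a different nature is constructed in Section 4.2.

## 3. THE STRUCTURE OF PRIORS OF FERGUSON TYPE.

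**3.1. Representation.** Write

$$\tilde P=\tilde\xi+\sum_{j\ge1}W_j\delta_{\theta_j},\qquad W_1\ge W_2\ge\cdots\ge0,$$

where $\tilde\xi$ is diffuse, the atoms are distinct, and atoms of equal positive weight are listed in uniformly random order. Let $X_1,X_2,\dots$ be i.i.d. from $\tilde P$, given $\tilde P$. For a vector $\mathbf n=(n_1,\dots,n_k)$ of positive integers, define a measure on $\mathbb X^k$ by

$$C_{\mathbf n}(dx)=E\Big[\mathbb 1\{x_1,\dots,x_k\text{ distinct}\}\prod_{u=1}^k\tilde P(\{x_u\})^{n_u-1}\tilde P(dx_u)\Big]. \tag{3}$$

This is the probability that a sample has a specified pattern of ties, with frequencies $\mathbf n$, and distinct values in $dx$.

Call a finite signed measure $H$ on $\mathbb X^l$ *proper* if $|H|$ has diffuse one-dimensional marginals and vanishes on the diagonals $\{x_i=x_j\}$, $i\neq j$. Each $C_{\mathbf n}$ is proper. Given a finite set $\mathcal M$ of proper measures, let $\mathcal T_k(\mathcal M)$ be the linear span of the products

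$$\prod_{I\in\pi}M_I(dx_I).$$

Here $\pi$ is a partition of $\{1,\dots,k\}$, $M_I\in\mathcal M$ is a measure on $\mathbb X^{|I|}$, and $x_I$ lists the coordinates in $I$ by increasing index. The order of $\mathcal M$ is the largest $l$ for which it contains a measure on $\mathbb X^l$.

**Proposition 2.** *The following statements are equivalent.*

*(i) $\tilde P$ is of Ferguson type.*

*(ii) For some finite set $\mathcal M$ of proper measures, $C_{n_1,\dots,n_k}\in\mathcal T_k(\mathcal M)$ for all $k$ and all $n_1,\dots,n_k$.*

*(iii) For some finite set $\mathcal M$ of proper measures, $\tilde\xi\in\mathcal T_1(\mathcal M)$ a.s. and, for every $k$, the conditional law of $(\theta_1,\dots,\theta_k)$ given $\tilde\xi$ and $(W_j)_{j\geq1}$ belongs to $\mathcal T_k(\mathcal M)$ a.s. on $\{W_k>0\}$.*

*In both (ii) and (iii), the least possible order of $\mathcal M$ is the order of $\tilde P$.*

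For $\mathcal M=\{P_0\}$, statement (iii) is Kallenberg's representation. In general the law of the weights is unrestricted, while all the dependence among the infinitely many locations is assembled from finitely many fixed measures. The coefficients of the products may be negative.

Every order occurs. In (2), take $\mathbb X=[0,1)$, viewed as a circle, and let $M$ be uniform on the curve $\Gamma=\{(u,u+1/d,\dots,u+(d-1)/d)\}$. Then $C_{1,\dots,1}(\Gamma)>0$. By Fubini's theorem, a product of two or more proper measures vanishes on $\Gamma$. Hence (ii) fails for every $\mathcal M$ of order less than $d$.

**3.2. Number of parameters and prediction.** Consider the part of the predictive distribution that concerns new values,

$$\nu_n(B)=P\big(X_{n+1}\in B\setminus\{X_1,\dots,X_n\}\mid X_1,\dots,X_n\big),\qquad \nu_0=P_0 .$$

Let $\rho$ be the least dimension of a fixed linear space $\mathcal V$ of signed measures that contains every $\nu_n$ a.s. Set $\rho=\infty$ if no finite-dimensional space does.

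**Proposition 3.** *(a) If $\tilde P$ is of Ferguson type and has order $d$, then $D(m)/m^d$ is bounded away from $0$ and $\infty$ as $m\to\infty$.*

*(b) For every $\tilde P$ with diffuse prior guess, $D(m)/m\to\rho$. Moreover, $\rho<\infty$ if and only if $\tilde P$ is of Ferguson type and has order one, and in this case $D(m)\le\rho(m-1)$.*

The number of parameters per cell is therefore the number of directions in which the data can move the distribution of a new value. Species sampling models are the case $\rho=1$, in agreement with their predictive characterization by Hansen and Pitman (2000). Within the Ferguson class, infinitely many directions require a number of parameters at least of order $m^2$.

## 4. DENSITY ESTIMATION.

Let $\mu_n$ be the marginal law of $(X_1,\dots,X_n)$, and suppose that the data are in fact i.i.d. from a diffuse distribution $F$. With $\mathrm{KL}$ denoting the Kullback–Leibler divergence, set

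$$R_n(F)=\frac1n\,\mathrm{KL}(F^n\,\|\,\mu_n).$$

When finite, this is the average Kullback–Leibler risk of the first $n$ predictive distributions. We say that the prior *learns* $F$ if $R_n(F)\to0$; see Barron (1999) for this criterion. By Pinsker's inequality, it implies that the average of the predictive distributions converges to $F$ in expected total variation.

**4.1. What cannot be learned.** Let $\|\cdot\|$ be the total variation norm, and let $E_n$ be the event that $X_1,\dots,X_n$ are distinct.

**Proposition 4.** *(a) If $\tilde P$ is of Ferguson type and has order one, then $R_n(F)\ge\frac12\inf_{\nu\in\mathcal V}\|F-\nu\|^2$ for every $n$ and every diffuse $F$.*

*(b) Suppose that $D(2)<\infty$, as is the case for every prior of Ferguson type. For each $t>0$ there is $\delta>0$ such that, whenever $P_0(A)<\delta$,*

$$E\Big[\exp\Big\{t\sum_{i=1}^n\mathbb 1_A(X_i)\Big\};\,E_n\Big]\le2^nP(E_n)\qquad\text{for all }n. \tag{4}$$

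*For such $A$, one has $R_n(F)\ge tF(A)-\log2$ for every $n$ and every diffuse $F$.*

Part (b) involves only the laws of the single variables $\tilde P(A)$. To see its effect, take any smooth positive density on $[0,1]$ and move a fraction $\varepsilon$ of its mass to a sufficiently narrow smooth bump. The resulting density is smooth and positive, and its risk exceeds any prescribed level at every sample size.

The difficulties of the Dirichlet process with continuous data, for example in computing Bayes factors (Berger and Guglielmi, 2001), are usually attributed to ties and discreteness. Neither explains Proposition 4. By (4), the lower bound persists if $\mu_n$ is conditioned on the absence of ties. Moreover, discrete priors can learn whatever a prior on densities can. Indeed, let $\mu_n'$ be the marginals of a prior on densities, draw $N$ with $P(N\ge j)=1/j$, and let $\tilde P$ be the empirical measure of a draw from $\mu'_N$. Then $\mu_n\ge\mu_n'/(2n^2)$. The obstruction comes from the finite number of parameters.

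**4.2. A prior of order two.** Proposition 4 might suggest that priors of Ferguson type can learn only finite-dimensional families. This is not so. Let $\mathbb X=[0,1]$ and $\phi_a(x)=\sqrt2\cos(\pi ax)$. For $\beta>1/2$, $L>0$ and $0<\gamma<1$, consider the Sobolev ball of densities

$$\mathcal S=\Big\{f=1+\sum_{a\ge1}f_a\phi_a:\ \sum_{a\geq1} a^{2\beta}f_a^2\le L^2,\ f\ge\gamma\Big\}.$$

Put $\sigma_a=La^{-\beta}$ and $\tau_b=2\sum_{a>b}\sigma_a^2$. Choose $a_0\ge1$ with $\sqrt{\tau_{a_0}}\le\gamma/4$, and define

$$\kappa(x,y)=\sum_{a>a_0}\sigma_a^2\phi_a(x)\phi_a(y),\qquad \mathcal D=\Big\{g=1+\sum_{a\le a_0}g_a\phi_a:\ g\ge\gamma/2\Big\}.$$

We regard $\mathcal D$ as a convex body in $\mathbb R^{a_0}$. A *matching* is a collection of disjoint pairs of indices, possibly empty. Write $[s]_l=s(s+2)\cdots(s+2l-2)$, with $[s]_0=1$. For $g\in\mathcal D$ and an integer $b\ge b_0=\max(8,a_0+1)$, set

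$$p_n^{g,b}(x)=\sum_{\mathfrak m}\frac{1}{[2b-a_0]_{|\mathfrak m|}}\prod_{\{i,j\}\in\mathfrak m}\kappa(x_i,x_j)\prod_{i\text{ unmatched}}g(x_i),\qquad N_b=\Big\lfloor\frac{\gamma b}{32\sqrt{\tau_b}}\Big\rfloor, \tag{5}$$

where the sum runs over the matchings of $\{1,\dots,n\}$.

The prior is defined as follows. With probability $1/2$, $\tilde P$ is a N–IG process with Lebesgue parameter measure, which serves only to give full weak support. Otherwise, draw $b\geq b_0$ with probability proportional to $b^{-2}$ and, independently, $g$ uniformly from $\mathcal D$. Then draw $N_b$ points from the density $p^{g,b}_{N_b}$ and let $\tilde P$ be their empirical measure.

**Proposition 5.** *Each $p^{g,b}_{N_b}$ is a probability density. The resulting prior is of Ferguson type and has order two, with parameters $dx$, $\phi_a(x)dx$ for $a\le a_0$, and $\kappa(x,y)\,dx\,dy$. There are constants $C$ and $n_0$, depending only on $\beta$, $L$ and $\gamma$, such that for $n\ge n_0$ and every $F$ with density in $\mathcal S$,*

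$$\mu_n\ge\exp\{-Cn^{4/(2\beta+3)}\log n\}\,F^n. \tag{6}$$

*In particular, $R_n(F)\le Cn^{-(2\beta-1)/(2\beta+3)}\log n$ uniformly over $\mathcal S$.*

The coefficients in (5) are those appearing in the moments of the uniform law on a sphere in $\mathbb R^{2b-a_0}$, but they are applied to a kernel of infinite rank. By the theorem of Schoenberg (1938), no random function has these moments. They nevertheless define a positive law for $N_b$ points, and $N_b$ is so much larger than $b$ that the density is learned while ties are still rare.

Taken together, Propositions 3–5 show that, within the Ferguson class, quadratic growth of the number of parameters is the least that allows $\mathcal S$ to be learned. They also show that the dependence of the prior on the radius $L$ cannot be removed at any order.

## 5. CONCLUDING REMARKS.

We have described the priors with diffuse mean that Ferguson's construction can produce, and have found that the class is statistically richer than its familiar members suggest. Some questions remain open. Proposition 2 does not say which coefficients give positive measures, or which additive families have densities in closed form. The lower bound in Proposition 4(b) concerns Kullback–Leibler loss, and we have not proved a version for total variation. Finally, the rate in Proposition 5 is slower than the minimax rate $n^{-2\beta/(2\beta+1)}$ (Yang and Barron, 1999), and we do not know whether some loss is unavoidable for priors of Ferguson type.

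## APPENDIX: PROOFS

**A.1 Preliminary results.**

We shall repeatedly use the following remark.

(F) A finite-dimensional space of signed measures on $\mathbb X^k$ is the solution set of countably many equations $\nu(h)=0$, with $h$ bounded and measurable.

Indeed, take a basis $(\omega_a)$ and dual simple functions $(h_a)$. The functions $h=\mathbb 1_B-\sum_a\omega_a(B)h_a$, with $B$ in a countable generating algebra, will do.

Let $f=(f_1,f_2,\dots)$ range over sequences of bounded measurable functions on $\mathbb X$. We call their indices *labels*. Let $\mathcal R$ be the linear span of the constants and of the maps

$$f\mapsto H(f_{i_1}\otimes\cdots\otimes f_{i_l}),$$

where $H$ is proper and the labels need not be distinct. Products of proper measures are proper, so $\mathcal R$ is an algebra. It is graded by the degree of homogeneity in each $f_i$, and hence also by total degree.

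**Lemma 1.** *There is a set $\mathcal G\subset\mathcal R$ with the following properties. Each $G\in\mathcal G$ depends on $f_1,\dots,f_s$, for some $s=s(G)$, and is homogeneous of positive degree in each of them. The elements*

$$G(f_{i_1},\dots,f_{i_s}),\qquad G\in\mathcal G,\quad i_1<\cdots<i_s,$$

*are algebraically independent and generate $\mathcal R$.*

*Proof.* We use Theorem 1.2 of Erman, Sam and Snowden (2019). Let $R$ be a non-negatively graded commutative ring whose degree zero part is a field of characteristic zero, and let $R_+$ be its ideal of elements of positive degree. Suppose that for each non-zero $p\in R_+$ there is a derivation $\partial$ of negative degree with $\partial p\ne0$. The theorem states that any homogeneous elements whose images form a basis of $R_+/R_+^2$ are algebraically independent and generate $R$.

Integrating one coordinate of a proper measure against a bounded function gives a proper measure or a constant. Directional derivatives are therefore derivations of $\mathcal R$ of degree $-1$, and the hypothesis holds. For each $s$ and each vector of positive degrees in $f_1,\dots,f_s$, choose a basis of the corresponding component of $\mathcal R$ modulo $\mathcal R_+^2$. Let $\mathcal G$ be the union of these bases. Its increasing relabellings give a basis of $\mathcal R_+/\mathcal R_+^2$. □

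We call the elements in Lemma 1 *generators*. For any set $Y$ of generators:

(P1) An element in whose expansion a generator outside $Y$ occurs is transcendental over $\mathbb R[Y]$.

(P2) $\mathbb R[Y]$ contains the homogeneous components of its elements.

We also need the following fact, which is seen by taking the terms of lowest total degree in a supposed relation.

(P3) Elements whose components of lowest degree are algebraically independent are themselves algebraically independent.

The next lemma passes from functions to sets. It is an approximate multilinear version of the elimination of randomization of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 2.** *Let $p=(p_1,\dots,p_r)$ be algebraically independent elements of $\mathcal R$ with labels in $\{1,\dots,m\}$.*

*(a) Arbitrarily close to any $f^0$, in the supremum norm, there is an $f^*$ at which the restriction of $p$ to some $r$-dimensional affine space through $f^*$ has a non-singular Jacobian.*

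*(b) The set of values $p(\mathbb 1_{A_1},\dots,\mathbb 1_{A_m})$, with $A_1,\dots,A_m$ disjoint, has non-empty interior.*

*Proof.* (a) For a finite-dimensional space $E$ of $m$-tuples of functions, the relations among the restrictions $p_j|_E$ form a prime ideal $I_E$ in a polynomial ring with $r$ variables. Chains of such ideals have length at most $r$, and $I_{E+E'}\subset I_E\cap I_{E'}$. So some $I_E$ is contained in all the others, and by independence it is zero. We may suppose $f^0\in E$. By the Jacobian criterion for algebraic independence, some $r\times r$ minor of the Jacobian of $p|_E$ is a non-zero polynomial. It is thus non-zero on a dense subset of $E$.

(b) Apply (a) with $f_i^0=1/(m+1)$. The inverse function theorem gives a closed ball $K\subset\mathbb R^r$, of radius $4\varepsilon$ say, and a map $t\mapsto f^t$ on $K$, Lipschitz in the supremum norm, such that

$$f_i^t\ge0,\qquad \sum_if_i^t\le1,\qquad p(f^t)=t.$$

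Let $\lambda$ be a diffuse probability measure, a multiple of which dominates the marginals of $|H|$ for each of the finitely many measures $H$ used to write $p$. On uniformly bounded functions, $p$ is Lipschitz for the $L^1(\lambda)$ norm. After a Borel isomorphism, $\lambda$ is Lebesgue measure on $[0,1)$. Replace $f^t$ by its averages over a fine dyadic grid. Since $\{f^t:t\in K\}$ is compact in $L^1$, the grid can be chosen so that $|p(f^t)-t|\le\varepsilon$ on $K$.

Take a finer dyadic grid with $J$ intervals, and independent uniform variables $U_0,\dots,U_{J-1}$. Put $U(x)=Jx+U_{\lfloor Jx\rfloor}$ modulo 1, and

$$A_i^t=\Big\{x:\ \sum_{j<i}f_j^t(x)\le U(x)<\sum_{j\le i}f_j^t(x)\Big\}.$$

On each interval, $f^t$ is constant and $U$ carries normalized Lebesgue measure to the uniform law. Hence $t\mapsto p(\mathbb 1_{A^t})$ is Lipschitz, with a constant that depends neither on $J$ nor on the $U_j$.

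Fix $t$. The indicators $\mathbb 1_{A_i^t}(x)$ have means $f_i^t(x)$, and are independent at points in different intervals. Since $H$ and $H\otimes H$ are proper, their variations give a mass tending to zero, as $J\to\infty$, to the tuples with two coordinates in one interval. So the first two moments of $H(A^t_{i_1}\times\cdots\times A^t_{i_l})$ converge to $H(f^t_{i_1}\otimes\cdots\otimes f^t_{i_l})$ and to its square. It follows that $p(\mathbb 1_{A^t})\to p(f^t)$ in probability. The Lipschitz bound makes the convergence uniform on $K$.

Some realization therefore satisfies $|p(\mathbb 1_{A^t})-t|\le2\varepsilon$ on $K$. If $y$ is within $2\varepsilon$ of the centre of $K$, the map $t\mapsto t-p(\mathbb 1_{A^t})+y$ sends $K$ into itself. Brouwer's theorem gives a $t$ with $p(\mathbb 1_{A^t})=y$. □

**Lemma 3.** *If all the maps $g\mapsto E\tilde\xi(g)^k$, $k\ge1$, are polynomials in $q$ fixed elements of $\mathcal R$, then the space $V=\{\tilde\xi(g):g\text{ bounded and measurable}\}$ of random variables is finite-dimensional.*

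*Proof.* By a theorem of Grothendieck (Rudin, 1991, Theorem 5.2), a closed subspace of $L^p$ of a probability space, $p<\infty$, that is contained in $L^\infty$ is finite-dimensional. So if $V$ is infinite-dimensional, $\|Z\|_\infty/\|Z\|_p$ is unbounded on $V$ for each finite $p$.

With $r=q+1$ and $k_0=2$, we can then choose successively $Z_j\in V$ and even integers $k_j>k_{j-1}$, for $j\le r$, such that

$$\|Z_j\|_{k_{j-1}}\le1/r,\qquad \|Z_j\|_{k_j}>3\Big(1+\sum_{i<j}\|Z_i\|_\infty\Big).$$

Setting $s_j=\sum_{i\ne j}\|Z_i\|_{k_j}$, we have $\|Z_j\|_{k_j}>3s_j$. Let $\Psi_j(t)=\|\sum_it_iZ_i\|_{k_j}$. At $t=(1,\dots,1)$ one has $|\partial_i\Psi_j|\le\|Z_i\|_{k_j}$ and, by homogeneity,

$$\sum_i\partial_i\Psi_j=\Psi_j\ge\|Z_j\|_{k_j}-s_j.$$

Thus $\partial_j\Psi_j>s_j\ge\sum_{i\ne j}|\partial_i\Psi_j|$. The Jacobian is strictly diagonally dominant, so it has rank $r$. But the map $(\Psi_j^{k_j})_{j\le r}$ factors polynomially through $\mathbb R^q$, a contradiction. □

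**A.2 Proof of Proposition 1.**

For disjoint sets, $E\prod_{i\le k}\tilde P(A_i)^{n_i}$ is the probability that the first $n_1$ observations fall in $A_1$, the next $n_2$ in $A_2$, and so on. Ties can occur only within these groups. Summing over the patterns of ties, and using (3), we write the moment as $q_{\mathbf n}(\mathbb 1_{A_1},\dots,\mathbb 1_{A_k})$ with $q_{\mathbf n}\in\mathcal R$. We call these elements and their relabellings *moment polynomials*. They satisfy

$$q_{\mathbf n}(f)=C_{\mathbf n}(f_1\otimes\cdots\otimes f_k)+\text{terms of degree greater than }k, \tag{7}$$

$$q_{(n)}(f_1)=C_{1,\dots,1}(f_1^{\otimes n})+\text{terms of degree less than }n. \tag{8}$$

By Lemma 2(b), $D(m)$ is the maximal number of algebraically independent moment polynomials with labels less than $m$.

Suppose $D(m)<\infty$. Take a maximal independent family, and let $Y$ be the finite set of generators occurring in it. By (P1), every moment polynomial with labels less than $m$ belongs to $\mathbb R[Y]$. Moments determine a law on the simplex, so the measures needed to write the elements of $Y$ serve as parameters.

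Conversely, suppose that $Q_{A_1,\dots,A_m}$ is a function of (1). Let $T$ be the countable set of atoms of the marginals of the $|M_s|$. Removing $T$ from $A_1,\dots,A_{m-1}$ does not change the value of any element of $\mathcal R$ at their indicators. We therefore consider only partitions with $T\subset A_m$.

Substitute $\mathbb 1_{A_m}=1-\sum_{i<m}\mathbb 1_{A_i}$ in (1). Restrict the resulting marginals of $M_s$ to powers of $\mathbb X\setminus T$, and split them according to which coordinates coincide. This gives a finite set $\mathcal H$ of proper measures, independent of $m$ and of order at most $\max_s d_s$, such that (1) is determined by the values of the polynomials

$$H(f_{i_1}\otimes\cdots\otimes f_{i_l}),\qquad H\in\mathcal H,\quad i_1,\dots,i_l<m, \tag{9}$$

at $f_i=\mathbb 1_{A_i}$. Let $Y_m$ be the finite set of generators occurring in (9). We claim that

$$\text{every moment polynomial }q\text{ with labels less than }m\text{ lies in }\mathbb R[Y_m]. \tag{10}$$

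Otherwise $Y_m\cup\{q\}$ is algebraically independent, by (P1). Lemma 2(b) then yields two partitions with the same values of $Y_m$ and different values of $q$, contrary to the assumption. Hence $D(m)\le|Y_m|$. □

**A.3 Proof of Proposition 2.**

None of the three implications below increases the order, which gives the last assertion.

*(i) implies (ii).* As $m$ varies, the polynomials (9) are increasing relabellings of finitely many polynomials. So the generators in $\bigcup_mY_m$ come from a finite subset of $\mathcal G$, whose elements have degree at most $\max_sd_s$. By (7), (10) and (P2), each $C_{\mathbf n}(f_1\otimes\cdots\otimes f_k)$ is a polynomial in these generators.

This polynomial is linear in each of $f_1,\dots,f_k$. It is therefore a linear combination of products of multilinear generators whose label sets partition $\{1,\dots,k\}$. A multilinear $G\in\mathcal G$ has the form $M_G(f_1\otimes\cdots\otimes f_s)$ with $M_G$ proper. Let $\mathcal M$ consist of the measures $M_G$ that occur for some $\mathbf n$. Then (ii) holds.

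*(ii) implies (iii).* For a bounded Borel function $\psi$ on $[0,1]^k$, define the random measure

$$\Lambda_\psi(dx)=\psi\big(\tilde P(\{x_1\}),\dots,\tilde P(\{x_k\})\big)\,\mathbb 1\{x_1,\dots,x_k\text{ distinct}\}\,\tilde P^{\otimes k}(dx).$$

If $h$ annihilates $\mathcal T_k(\mathcal M)$, then $\psi\mapsto E\Lambda_\psi(h)$ is integration against a signed measure on $[0,1]^k$. By (3) and (ii) it vanishes on polynomials, and hence identically. So $E\Lambda_\psi\in\mathcal T_k(\mathcal M)$ for every $\psi$, by (F).

Taking for $\psi$ the indicator of the origin gives $E\tilde\xi^{\otimes k}\in\mathcal T_k(\mathcal M)$, so Lemma 3 applies. Let $Z_a=\tilde\xi(h_a)$ be an orthonormal basis of $V$ in $L^2$. Then, almost surely,

$$\tilde\xi=\sum_aZ_a\,E[Z_a\tilde\xi]. \tag{11}$$

Add to $\mathcal M$ all the measures obtained from its members by integrating some coordinates against functions among $1$ and the $h_a$. The enlarged set is finite and has the same order. Such an integration now maps $\mathcal T_{k+1}(\mathcal M)$ into $\mathcal T_k(\mathcal M)$.

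Put $V_l=\sum_jW_j^l$ for $l\ge2$. Denoting the arguments of $\psi$ by $w_u$, we have

$$Z_a\Lambda_\psi=\int h_a(x_{k+1})\,\Lambda_{\psi\mathbb 1\{w_{k+1}=0\}}(\,\cdot\,,dx_{k+1}),$$

$$V_l\Lambda_\psi=\Lambda_{\psi\sum_{u\le k}w_u^l}+\int\Lambda_{\psi w_{k+1}^{l-1}}(\,\cdot\,,dx_{k+1}).$$

Induction on the number of factors shows that $E[\Phi\Lambda_\psi]\in\mathcal T_k(\mathcal M)$ for all $k$ and $\psi$ and every monomial $\Phi$ in the $Z_a$ and $V_l$. In particular, (11) gives $\tilde\xi\in\mathcal T_1(\mathcal M)$.

These monomials are bounded and closed under multiplication. They generate $\mathcal F=\sigma(\tilde\xi,W_1,W_2,\dots)$, because the $V_l$ are the moments of $\sum_jW_j^2\delta_{W_j}$. By (F) and the monotone class theorem, $E[\Lambda_\psi\mid\mathcal F]\in\mathcal T_k(\mathcal M)$ a.s., simultaneously for all monomials $\psi$. Using a regular conditional law and arguing as in the first paragraph, we obtain the same conclusion simultaneously for all bounded Borel $\psi$.

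On $\{W_k>0\}$, choose for $\psi$ the indicator of the point $(W_1,\dots,W_k)$. Since equal weights are listed in random order, $E[\Lambda_\psi\mid\mathcal F]$ is a positive multiple of the conditional law of $(\theta_1,\dots,\theta_k)$. This proves (iii).

*(iii) implies (i).* Suppose that two partitions have the same arrays for all $M\in\mathcal M$. Then $\tilde\xi$ gives their cells the same masses. Given $\mathcal F$, the indices of the cells containing $\theta_1,\theta_2,\dots$ have the same joint law for both partitions. Hence the vectors of cell probabilities have the same law. □

**A.4 Proof of Proposition 3.**

(a) Take $\mathcal M$ of order $d$ as in Proposition 2(ii). The moment polynomials with labels less than $m$ are polynomials in at most $|\mathcal M|m^d$ elements of $\mathcal R$. So $D(m)\le|\mathcal M|m^d$.

The set $\mathcal M$ constructed in the first step of A.3 has order at least $d$. Thus some $C_{\mathbf n}(f_1\otimes\cdots\otimes f_k)$ involves a multilinear generator $G$ whose label set $I$ has at least $d$ elements. Choose $k$ consecutive blocks of $s=\lfloor(m-1)/k\rfloor$ labels. Consider the polynomials $C_{\mathbf n}(f_{i_1}\otimes\cdots\otimes f_{i_k})$, where $i_u$ is any label of block $u$ if $u\in I$, and is the first label of block $u$ otherwise.

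Each of these polynomials involves the relabelling of $G$ by $(i_u)_{u\in I}$, which occurs in none of the others. By (P1) they are algebraically independent. By (7) and (P3), $D(m)\ge s^{|I|}\ge s^d$.

(b) Let $\mathcal V_0$ be the span of the measures

$$B\mapsto C_{n_1,\dots,n_k,1}(B_1\times\cdots\times B_k\times B),\qquad k\ge0. \tag{12}$$

These are the integrals of $\nu_n$, with $n=\sum_u n_u$, over the events that specify a pattern of ties and sets containing the distinct values. Such events determine conditional expectations given $X_1,\dots,X_n$. By (F), a finite-dimensional space contains every $\nu_n$ a.s. if and only if it contains $\mathcal V_0$. Hence $\rho=\dim\mathcal V_0$, and $\mathcal V=\mathcal V_0$ when $\rho<\infty$.

Choose $r$ linearly independent measures $\omega_1,\dots,\omega_r$ of the form (12). Reserve for each of them its own labels for the first $k$ coordinates, using $m_0$ labels in all. For each of the $r$ measures and each unreserved label $i<m$, form the corresponding multilinear polynomial with $f_i$ in the last coordinate. When the reserved functions are set equal to the indicators in (12), these polynomials become the linearly independent linear forms $\omega_a(f_i)$. They are therefore algebraically independent. By (7) and (P3),

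$$D(m)\ge r(m-1-m_0),$$

and so $\liminf D(m)/m\ge\rho$.

Now let $\rho<\infty$. A *section* of $C_{\mathbf n}$ in coordinate $u$ is the measure obtained by fixing sets in all the other coordinates. If $n_u=1$, it lies in $\mathcal V$ by (12) and exchangeability. The addition rule

$$C_{\mathbf n+e_u}=C_{\mathbf n}-\sum_{v\ne u}C_{\mathbf n+e_v}-C_{\mathbf n,1}(\,\cdot\times\mathbb X)$$

shows, by induction on $n_u$, that all sections lie in $\mathcal V$. Take a basis $(\omega_a)$ of $\mathcal V$ and dual simple functions $(h_a)$. Expanding one coordinate at a time gives

$$C_{\mathbf n}=\sum_{a_1,\dots,a_k}C_{\mathbf n}(h_{a_1}\otimes\cdots\otimes h_{a_k})\,\omega_{a_1}\otimes\cdots\otimes\omega_{a_k}.$$

So $\tilde P$ has order one, by Proposition 2. Its moment polynomials are polynomials in the $\omega_a(f_i)$, whence $D(m)\le\rho(m-1)$. Conversely, if the order is one, then $\mathcal V_0\subset\mathcal T_1(\mathcal M)$ and $\rho<\infty$. □

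**A.5 Proof of Proposition 4.**

(a) We may assume $R_n(F)<\infty$. Then $F^i\ll\mu_i$ for $i\le n$, so $\nu_i\in\mathcal V$ almost surely under $F^i$ as well. As $F$ is diffuse, its distance from the $i$-th predictive distribution is at least $\|F-\nu_i\|$. The chain rule and Pinsker's inequality give the result.

(b) By A.2, (8) and (P2), there are generators $y=(y_1,\dots,y_r)$, involving a single function $g$, such that $C_{1,\dots,1}(g^{\otimes n})$ is a polynomial in $y(g)$ for every $n$. By Lemma 2(a), there is $g^*$ with $\|g^*-1\|_\infty\le1/4$ such that

$$\mathcal O=\{y(g):\|g-g^*\|_\infty\le1/4\}$$

is a neighbourhood of $y(g^*)$.

Choose $\lambda$ for $y$ as in the proof of Lemma 2. By the Lebesgue decomposition, there is a set $\mathbb X_0$ with $P_0(\mathbb X_0)=1$ on which $\lambda\ll P_0$. Replacing $A$ by $A\cap\mathbb X_0$ does not affect (4), so we assume $A\subset\mathbb X_0$.

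Put $g_A=g^*\exp(t\mathbb 1_A)$. Since $y$ is Lipschitz in $L^1(\lambda)$ on uniformly bounded functions, there is $\delta>0$ such that $P_0(A)<\delta$ implies $y(g_A)\in\mathcal O$. Then $y(g_A)=y(g')$ for some $g'$ with values in $[1/2,3/2]$. Consequently, for all $n$,

$$\Big(\frac34\Big)^nE\big[e^{t\sum_i\mathbb 1_A(X_i)};E_n\big]\le C_{1,\dots,1}(g_A^{\otimes n})=C_{1,\dots,1}(g'^{\otimes n})\le\Big(\frac32\Big)^nP(E_n).$$

This proves (4). A diffuse $F$ satisfies $F^n(E_n)=1$, so Jensen's inequality gives

$$\mathrm{KL}(F^n\|\mu_n)\ge ntF(A)-\log E\big[e^{t\sum_i\mathbb 1_A(X_i)};E_n\big]\ge n\{tF(A)-\log2\}.\qquad\square$$

**A.6 Proof of Proposition 5.**

Positivity rests on the following lemma. Its proof adapts the vertex deletion argument of Heilmann and Lieb (1972) for matching polynomials. A second recursion is needed here because the coefficients $1/[s]_l$ are not geometric in $l$.

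**Lemma 4.** *Let $K$ be a real symmetric $N\times N$ matrix with $|K_{ij}|\le\eta\le1$, and let $s_0>0$ satisfy $N\sqrt\eta\le s_0/8$. For $I\subset\{1,\dots,N\}$ define*

$$S_s(I)=\sum_{\mathfrak m\text{ matching of }I}\frac1{[s]_{|\mathfrak m|}}\prod_{\{i,j\}\in\mathfrak m}K_{ij}.$$

*Then $S_s(I)\ge\exp(-|I|\sqrt\eta)$ for all $s\ge s_0$.*

*Proof.* For $l\geq 1$ one has

$$[s]_l=s[s+2]_{l-1},\qquad \frac1{[s]_l}-\frac1{[s+2]_l}=\frac{2l}{s(s+2)[s+4]_{l-1}}.$$

These identities give, for $i\in I$,

$$S_s(I)=S_s(I\setminus i)+\frac1s\sum_{j\in I\setminus i}K_{ij}\,S_{s+2}(I\setminus\{i,j\}), \tag{13}$$

and

$$S_s(I)=S_{s+2}(I)+\frac2{s(s+2)}\sum_{\{i,j\}\subset I}K_{ij}\,S_{s+4}(I\setminus\{i,j\}). \tag{14}$$

We prove by induction on $|I|$, simultaneously for all $s\ge s_0$, that

$$S_s(I)>0,\qquad\Big|\frac{S_s(I)}{S_s(I\setminus i)}-1\Big|\le\frac{\sqrt\eta}2\quad(i\in I),\qquad S_{s+2}(I)\le2S_s(I).$$

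This holds for $I=\emptyset$. For non-empty $I$, the induction hypothesis gives $S_{s+2}(I\setminus\{i,j\})\le4S_s(I\setminus i)$. By (13), the ratio differs from 1 by at most $4N\eta/s\le\sqrt\eta/2$. This proves the first two assertions for all $s\geq s_0$.

It follows that $S_{s+4}(I\setminus\{i,j\})\le8S_{s+2}(I)$. By (14),

$$\Big|\frac{S_s(I)}{S_{s+2}(I)}-1\Big|\le\frac{8N^2\eta}{s^2}\le\frac18,$$

which proves the third. Removing the elements of $I$ one at a time, we get $S_s(I)\ge(1-\sqrt\eta/2)^{|I|}\ge e^{-|I|\sqrt\eta}$. □

*Positivity of (5).* Fix $g$ and $b$, and put $s=2b-a_0$. Let $u=(u_{a_0+1},\dots,u_b)$ be the first $b-a_0$ coordinates of a uniform point on the unit sphere of $\mathbb R^s$. Define

$$\ell_x(u)=\sum_{a_0<a\le b}\sigma_au_a\phi_a(x),\qquad g_u(x)=g(x)+\ell_x(u),\qquad\kappa_b(x,y)=\sum_{a>b}\sigma_a^2\phi_a(x)\phi_a(y).$$

The Cauchy–Schwarz inequality gives $g_u\ge\gamma/4$, and clearly $|\kappa_b|\le\tau_b$.

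A standard normal vector in $\mathbb R^s$ has independent norm and direction, and $E(\chi^2_s)^l=[s]_l$. Apply Wick's formula to its first $b-a_0$ coordinates, and use their independence of the other $b$. If $|I|=2v$, this gives

$$\frac1{[b]_l}E\Big[(1-|u|^2)^l\prod_{i\in I}\ell_{x_i}(u)\Big]=\frac1{[s]_{l+v}}\sum_{\mathfrak m\text{ pairing all of }I}\ \prod_{\{i,j\}\in\mathfrak m}(\kappa-\kappa_b)(x_i,x_j).$$

The left side vanishes if $|I|$ is odd. Writing $\kappa=\kappa_b+(\kappa-\kappa_b)$ in (5) and expanding, we obtain

$$p_n^{g,b}(x)=E\Big[S_b(\{1,\dots,n\})\prod_{i\le n}g_u(x_i)\Big],\qquad\text{where } K_{ij}=\frac{(1-|u|^2)\,\kappa_b(x_i,x_j)}{g_u(x_i)g_u(x_j)}.$$

Here $|K_{ij}|\le\eta_b:=16\tau_b/\gamma^2\le1$ and $N_b\sqrt{\eta_b}\le b/8$. By Lemma 4,

$$p_n^{g,b}(x)\ge e^{-n\sqrt{\eta_b}}\,E\prod_{i\le n}g_u(x_i)>0,\qquad n\le N_b. \tag{15}$$

Since $\int\kappa(x,y)\,dy=0$ and $\int g=1$, integrating out one variable of $p_n^{g,b}$ gives $p_{n-1}^{g,b}$. So $p_{N_b}^{g,b}$ is a symmetric probability density with marginals $p_n^{g,b}$. By (5), its integral over a product of cells depends only on the arrays of the stated parameters. The prior thus has a diffuse mean and is of Ferguson type, of order at most two.

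*Proof of (6).* Below, $C$ denotes constants that depend only on $\beta$, $L$ and $\gamma$. Take $b=\lceil n^{4/(2\beta+3)}\rceil$. We have $\tau_b\asymp b^{1-2\beta}$ and $N_b\asymp b^{\beta+1/2}$. As $\beta>1/2$, it follows that $N_b\ge2n$ for large $n$. Given this value of $b$, the first $n$ observations select different atoms with probability

$$\prod_{i<n}(1-i/N_b)\ge e^{-n^2/N_b}.$$

By (15), $\mu_n$ dominates the measure with density

$$C^{-1}b^{-2}\exp\{-n^2/N_b-n\sqrt{\eta_b}\}\;E\prod_{i\le n}g_u(x_i), \tag{16}$$

where the expectation is now over both $g$ and $u$.

Let $f\in\mathcal S$. Its expansion truncated at $a_0$ is at least $3\gamma/4$. So, for large $n$, all the coefficients of $g$ are within $1/n$ of those of $f$ with probability at least $C^{-1}n^{-a_0}$.

The vector $(f_a/\sigma_a)_{a_0<a\le b}$ has norm at most 1, and can be completed to a point of the unit sphere of $\mathbb R^s$. The sphere is covered by at most $(3n)^s$ caps of radius $1/n$. The cap of this radius centred at that point therefore has probability at least $(3n)^{-s}$.

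On the intersection of these two independent events, $\|g_u-f\|_\infty\le C/n+\sqrt{\tau_b}$. Both functions are at least $\gamma/4$, so

$$\prod_{i\le n}g_u(x_i)\ge\exp\{-C(1+n\sqrt{\tau_b})\}\prod_{i\le n}f(x_i).$$

Substitution in (16) gives

$$\mu_n\ge\exp\big\{-C\big(b\log n+n^2b^{-\beta-1/2}+nb^{1/2-\beta}\big)\big\}\,F^n.$$

The second term in parentheses is $O(b)$. The third is $O(n^{(5-2\beta)/(2\beta+3)})$, which is also $O(b)$ because $\beta>1/2$. This proves (6), and the bound on $R_n$ follows.

Finally, $\mathcal S$ spans an infinite-dimensional space. By Proposition 4(a) the order cannot be one, so it is exactly two. □
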